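# No Width is Sufficient for Inverting Smooth Set Representations by Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum-pooled embedding of polynomial width determines a set of $N$ vectors in $\mathbb R^D$, and the known universality proofs decode by inverting this embedding. In practice, the inverse is computed by moving $N$ points downhill until their embedding matches the given one. We ask whether some choice of encoder, width and norm frees this problem of spurious local minima, and we give two negative answers. (a) For $D\ge2$, every smooth permutation-invariant encoder that satisfies one rank condition has an open set of targets with $2^{\lfloor N/3\rfloor}-1$ spurious minima. The barriers around them exceed their loss by any prescribed factor. The condition holds for the known polynomial-width constructions, for almost all weights of analytic DeepSets and relational networks, and for the Gaussian kernel. (b) Special design does not help either. Among smooth sum encoders that resolve up to three points as well as scalar power sums do, one with no spurious minima on sets of size at most $N$ exists if $D=2$, and does not exist if $D\ge3$ and $N\ge 2^D/D$. Both results hold at infinite width. We extend them to random point clouds and Gaussian mixtures, and show that the barriers disappear if injectivity is given up on a null set.

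## 1 Introduction

Permutation-invariant networks summarize a set $\{x^{(1)},\dots,x^{(N)}\}\subset\mathbb R^D$ by a single vector. The standard example is DeepSets (Zaheer et al., 2017):

$$f(X)=\rho(\Phi(X)),\qquad \Phi(X)=\sum_{i=1}^N\phi(x^{(i)})\in\mathbb R^L. \tag{1}$$

The width $L$ needed to lose no information is known up to constant factors. For $D=1$ it is $N$ (Wagstaff et al., 2019). For $D\ge2$, Wang et al. (2024) built two encoders of width $\mathrm{poly}(N,D)$ for which $\Phi$ has a continuous inverse: a linear layer followed by powers (LP) or by exponentials (LE). Generic analytic encoders are injective at width $2ND+1$ (Dym & Gortler, 2024; Amir et al., 2023), and width $(N-1)D$ is necessary for universality (Syed et al., 2026).

The upper bounds all take $\rho=f\circ\Phi^{-1}$, and Wang et al. leave the difficulty of this decoder open. A general way to evaluate $\Phi^{-1}$ is to solve

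$$\min_X\ \|\Phi(X)-\Phi(Y)\| \tag{2}$$

by gradient descent, given only the embedding of the target $Y$. This is the decoder of deep set prediction networks (Zhang et al., 2019). Problems of the same form arise in particle descent on the maximum mean discrepancy (MMD; Arbel et al., 2019) and in recovering atoms from their descriptors (Nigam et al., 2026).

Injectivity says that the global minimizer of (2) is correct, but says nothing about local minimizers. Spurious minimizers are known for particular losses of this type (Jin et al., 2016; Safran & Shamir, 2018). In other settings they can be removed by redesigning the loss (Ge et al., 2018). In the plane, complex power sums remove them for all sets at once (Sec. 2.2). This leaves the question: *with high-dimensional features, can a wide enough or well enough designed encoder make every local minimizer of (2) correct?*

**Table 1.** Results on recovering a set from a pooled summary.

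| Work | Summary | Conclusion |
|---|---|---|
| Wang et al. (2024) | LP and LE | global minimizer is correct |
| Ge et al. (2018) | a designed loss | no spurious minima for linearly independent elements |
| Jin et al. (2016) | Gaussian mixture | spurious minima at large separation |
| Safran & Shamir (2018) | sum of ReLU neurons | spurious minima for $6\le N\le20$ |
| Theorem 3.1(a) | generic smooth encoder, any width | exponentially many, arbitrarily deep |
| Theorem 3.1(b) | any stable smooth sum encoder | for large $N$, avoidable for $D=2$ but not for $D\ge3$ |

**Our Contribution.** The answer is negative in two senses.

- *Generic encoders fail.* We identify an obstruction that comes from smoothness and symmetry: a thin triangle and its mirror image have almost the same embedding, but every path between them leads far from both embeddings. The obstruction is present whenever a rank condition on three derivatives holds. It does not depend on sum pooling.
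- *Designed encoders fail too.* Complex power sums violate the rank condition, so one might look for an analogue in higher dimension. We prove that for large $N$ there is no well-conditioned analogue. For point clouds in $\mathbb R^3$ this holds for every $N\ge3$.

**Practical Implications.** More width, more depth, pairwise encoders and reweighted features do not remove these minima. The remedies that we can justify change something else: the smoothness of the pooling, or the demand that every set be represented (Sec. 5).

## 2 Preliminaries

### 2.1 Notations and Problem Setup

A set, possibly with repeated elements, is a matrix $X\in\mathbb R^{N\times D}$ with rows $x^{(i)}$. We write $X\sim Y$ if the two matrices differ by a row permutation. Put

$$d(X,Y)=\min_\pi\max_i|x^{(i)}-y^{(\pi(i))}|,\qquad \operatorname{sep}(Y)=\min_{i\ne j}|y^{(i)}-y^{(j)}|,$$

with $\operatorname{sep}=1$ for singletons.

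An *encoder* is a permutation-invariant map $F:\mathbb R^{N\times D}\to H$ into a real Banach space. Thus $H$ may be $\mathbb R^L$ with any norm, or the feature space of a kernel. The encoder is *injective* if $F(X)=F(Y)$ implies $X\sim Y$. A *sum encoder* has the form $F=\Phi$ in (1), and is defined on sets of every size. The reconstruction loss is $\mathcal E_Y(X)=\|F(X)-F(Y)\|$.

**Definition 2.1 (Benign encoder).** A local minimizer $X$ of $\mathcal E_Y$ is *spurious* if $X\not\sim Y$. An encoder is *benign* if no target has a spurious local minimizer.

Benign encoders are injective. We will exhibit something stronger than a spurious minimizer.

**Definition 2.2 (Trap).** For $R\ge1$, an *$R$-trap* for $Y$ is a nonempty bounded open set $\Omega\subset\mathbb R^{N\times D}$ such that $\overline\Omega$ contains no $X\sim Y$ and

$$\min_{\partial\Omega}\mathcal E_Y>R\,\min_{\overline\Omega}\mathcal E_Y .$$

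A trap contains a spurious local minimizer, and every path from there to the target raises the loss by more than the factor $R$. Since the inequality is strict, $\Omega$ is also an $R$-trap for all targets near $Y$.

**Definition 2.3 (Stability).** A sum encoder is *stable* if every point of $\mathbb R^D$ has a neighborhood $U$ and a constant $c>0$ with the following property. For $n\in\{1,2,3\}$ and all $n$-element sets $X,Y$ in $U$ with $d(X,Y)\le c\operatorname{sep}(Y)$,

$$\|\Phi(X)-\Phi(Y)\|\ge c\,d(X,Y)\operatorname{sep}(Y)^{n-1}. \tag{3}$$

This is the usual sensitivity of the roots of a polynomial to its coefficients.

### 2.2 Power Sums and the Proof for the Planar Case ($D=2$)

**Proposition 2.4.** For $D=2$ and every $N\ge3$, there is a stable $C^\infty$ sum encoder into Euclidean $\mathbb R^{2N}$ that is benign on sets of each size $n\le N$.

*Proof.* Let $z$ be a diffeomorphism from $\mathbb R^2$ onto the open disc of radius $\eta$ in $\mathbb C$, and let $\phi=(z,z^2,\dots,z^N)$. The first $n$ power sums $p$ give a homeomorphism from $\mathbb C^n/\!\sim$ onto $\mathbb C^n$ (Ćurgus & Mascioni, 2006). Hence $X\mapsto p$ is an open map.

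By Newton's identities, the remaining power sums equal $g(p)$ for a polynomial map $g$ with no constant or linear terms. For small $\eta$, the map $g$ is $\frac12$-Lipschitz on a ball containing all values of $p$. If $p^*$ corresponds to $Y$, then

$$\mathcal E_Y^2=|p-p^*|^2+|g(p)-g(p^*)|^2 .$$

The derivative of this function in the direction $p^*-p$ is at most $-\frac32|p-p^*|^2$. So a local minimizer has $p=p^*$.

For stability, let $P_Y(t)=\prod_j(t-z(y^{(j)}))$. Its coefficients are polynomials in $p^*$, so

$$|P_Y(z(x^{(i)}))|=|(P_Y-P_X)(z(x^{(i)}))|\le C\,\mathcal E_Y(X).$$

For the most displaced element, the left side is at least $c\,d(X,Y)\operatorname{sep}(Y)^{n-1}$. ∎

The last computation also works after projecting onto a line that shrinks neither the largest displacement nor the differences $y^{(i)}-y^{(j)}$ by more than a constant. So in every dimension, an encoder that contains all monomials of degree at most three is stable.

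### 2.3 What Changes for High-dimensional Features ($D\ge3$)

The proof above uses that planar sets form a manifold whose coordinates are sums. For $D\ge3$ the space of sets is singular wherever two elements meet. Singularities alone do not force spurious minima, since pairs have a benign encoder in every dimension (Proposition 5.3).

Smooth encoders are also known not to be bi-Lipschitz (Amir et al., 2023; Cahill et al., 2024). This does not force spurious minima either, because it applies to the encoder of Proposition 2.4. The obstruction must therefore involve at least three points, and it must distinguish $D=2$ from $D=3$.

## 3 Main Results

*Nondegeneracy* is the linear independence of $ND$ derivatives of $F$, of order at most three, at a single configuration. It is stated precisely in Definition 4.2.

**Theorem 3.1 (The main result).** Fix $R\ge1$, and let $D\ge2$ and $N\ge3$.

**(a)** Let $F$ be a nondegenerate $C^3$ encoder. There is a nonempty open set of targets, each of which has $2^{\lfloor N/3\rfloor}-1$ $R$-traps. These traps are pairwise disjoint, even up to row permutations. The following encoders are nondegenerate:

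- the LP and LE encoders constructed by Wang et al. (2024);
- for almost all weights, DeepSets $\sum_i\phi(x^{(i)})$ and relational networks $\sum_{i,j}\phi(x^{(i)},x^{(j)})$ (Santoro et al., 2017). Here $\phi$ is a multilayer perceptron with at least one hidden layer and a real-analytic non-polynomial activation, and its hidden and output widths are at least $ND$;
- the feature map of any translation-invariant kernel whose spectral measure has a density and a finite sixth moment.

**(b)** Let $D\ge3$ and $N\ge2^D/D$. Every stable $C^\infty$ sum encoder that is injective on $N$-element sets has a nonempty open set of three-element targets with an $R$-trap.

Combining (b) with Proposition 2.4 gives a dichotomy.

**Corollary 3.2.** Let $D\ge2$ and $N\ge\max\{3,2^D/D\}$. A stable $C^\infty$ sum encoder, of finite or infinite width, that is benign on sets of each size $n\le N$ exists if and only if $D=2$.

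**Remark 3.3.** The targets in (a) consist of small triangles and at most two further points. For fixed $R$, the distance from each trap to the target is at least a fixed fraction of the diameter of these triangles.

**Importance of the Depth $R$.** Since $R$ is arbitrary, the theorem covers every continuous loss lying between $c\,\mathcal E_Y^{\,p}$ and $C\,\mathcal E_Y^{\,p}$ for constants $c,C,p>0$: take $R^p\ge C/c$. It also separates smooth pooling from sorting. Injective sorting-based encoders are bi-Lipschitz (Balan et al., 2022). If the distortion is $C$, moving straight to the target raises the loss by at most the factor $C$, so there are no $C$-traps.

**Comparison with Prior Results.** The negative results in Table 1 each concern one loss, so they leave open that another encoder would succeed. Theorem 3.1 quantifies over encoders and norms. Part (b) assumes neither genericity nor a particular form of $\phi$.

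## 4 Proof Sketch

The proof has three steps, and the details are in Appendices B–D.

1. Near a triple point, symmetry forces an encoder to see the mean at first order, the covariance at second order, and the third moment at third order.
2. Take a triangle of length $\varepsilon$ and height $\delta$. Reversing its height changes the embedding by $O(\delta\varepsilon^2)$. Flattening it changes the covariance by about $\delta^2$, and deforming it at fixed covariance changes the third moment by about $\varepsilon^3$. If $\varepsilon^2\ll\delta\ll\varepsilon$, both routes to the mirror image are blocked. This gives (a).
3. A designed encoder might ignore the part of the covariance that blocks the way. We show that injectivity on large sets forces it to retain enough of that part when $D\ge3$. This gives (b).

### 4.1 Normal Form

Write $N=3k+r$ with $0\le r\le2$, and fix distinct *sites* $p_1,\dots,p_{k+r}\in\mathbb R^D$. For $l\le k$, write three of the elements as

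$$p_l+c_l+a_l\cos\tfrac{2\pi j}3+b_l\sin\tfrac{2\pi j}3,\qquad j=0,1,2. \tag{4}$$

For $l>k$, write one element as $p_l+c_l$. Then $z=(c,a,b)$ is a system of affine coordinates on $\mathbb R^{N\times D}$.

**Lemma 4.1 (Normal form).** Let $F$ be a $C^3$ encoder. There are a linear map $T$, symmetric bilinear maps $A_l$ and symmetric trilinear maps $B_l$, all with values in $H$, with the following property. Put

$$P(z)=Tc+\sum_{l\le k}\big[A_l(a_l,a_l)+A_l(b_l,b_l)+B_l(a_l,a_l,a_l)-3B_l(a_l,b_l,b_l)\big].$$

Then, uniformly for $|z|,|z'|=O(\varepsilon)$,

$$F(z)-F(z')=P(z)-P(z')+O\big(\varepsilon(|c|+|c'|)\big)+o(\varepsilon^2)\,|z-z'| .$$

For a sum encoder, $A_l=\frac34\nabla^2\phi(p_l)$, $B_l=\frac18\nabla^3\phi(p_l)$ and $Tc=\sum_l m_l\nabla\phi(p_l)c_l$, where $m_l\in\{3,1\}$ is the number of elements at $p_l$.

### 4.2 Nondegenerate Encoders

**Definition 4.2 (Nondegeneracy).** $F$ is *nondegenerate* if, for some sites and some linearly independent $e,\nu\in\mathbb R^D$, the linear map

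$$\Lambda(\gamma,\alpha,\beta,\tau)=T\gamma+\sum_{l\le k}\big[2A_l(\nu,\alpha_l)+2A_l(e,\beta_l)+3\tau_lB_l(e,e,e)\big]$$

is injective. Here $\gamma_l,\beta_l\in\mathbb R^D$, $\alpha_l\in e^\perp$ and $\tau_l\in\mathbb R$, so the domain has dimension $ND$.

**Construction.** At each of the first $k$ sites, place a triangle with long axis $b_l=\varepsilon e$ and height $a_l=\pm\delta\nu$. The target has all signs positive.

**Barrier.** Near each of the $2^k$ sign patterns, we rescale the coordinates so that $(F-F(Y))/(\delta\varepsilon^2)$ converges to an injective affine map. The norm of such a map grows without bound. So a large ball in the rescaled coordinates is a trap for each sign pattern other than the target's.

### 4.3 Stable Encoders

**Lemma 4.3 (Squared feature).** Let $\phi$ be $C^\infty$, let $\Phi$ be injective on $N$-element sets, and let $ND\ge2^D$. Then there are a point $p$ and continuous real-linear maps $\ell:H\to\mathbb C$ and $\xi:\mathbb R^D\to\mathbb C$, with $\xi\ne0$, such that

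$$\ell\,\nabla\phi(p)=0,\qquad \ell\,\nabla^2\phi(p)[u,v]=\xi(u)\,\xi(v)\quad\text{for all }u,v.$$

If no such feature existed, $\phi$ would solve a system of differential equations with too few solutions to encode $N$ points.

The dimension enters only at the next step. If $D\ge3$, then $\xi$ vanishes on some direction $e$. For a triangle with long axis $e$, the feature $\ell$ records the square of $\xi(\text{height})$, and stretching the triangle cannot compensate for a change in it. So the sign of the height is locked. For planar power sums, $\xi$ is an isomorphism $\mathbb R^2\to\mathbb C$ and no such direction exists.

## 5 Extensions

The proofs for this section are in Appendix E.

**Random Sets.** Thin triangles are common in large point clouds, so the obstruction is not confined to adversarial targets.

**Corollary 5.1.** Let $D\ge2$, and let $\kappa\not\equiv0$ be a smooth, compactly supported, positive definite function on $\mathbb R^D$. Let $\mathcal E_Y$ be the MMD for the kernel $\kappa((x-y)/h)$, where $h=h_0N^{-1/D}$ and $h_0>0$ is fixed. Let $Y$ consist of $N$ independent uniform points of $[0,1]^D$. There is $c>0$ such that, with probability tending to one, $\mathcal E_Y$ has at least $2^{cN}$ inequivalent spurious local minimizers.

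**Gaussian Mixtures.** The examples of Jin et al. (2016) use widely separated components. For $D\ge2$, spurious minima also occur among strongly overlapping components.

**Corollary 5.2.** Let $D\ge2$ and $P_X=\frac13\sum_{i=1}^3\mathcal N(x^{(i)},I)$. There are targets $Y$ of arbitrarily small diameter for which $X\mapsto\mathrm{KL}(P_Y\|P_X)$ has a spurious local minimizer.

**Where the Obstruction Stops.** Three points are needed. Moreover, the traps vanish if a single coordinate is trusted to tell the elements apart, as an *anchor* does in Wang et al. (2024).

**Proposition 5.3.**

(i) For $N=2$ and every $D$, there is a benign $C^\infty$ sum encoder.

(ii) Let $D$ be even, write $x=(z,y)\in\mathbb C\times\mathbb C^{D/2-1}$, and let

$$\phi(x)=(z,\dots,z^N,\ y,zy,\dots,z^{N-1}y).$$

This encoder has real width $ND$. A target whose $z$-coordinates are distinct is determined by its embedding and has no $1$-trap, in any norm.

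After a random rotation, any fixed set of distinct points satisfies the condition in (ii) almost surely.

## 6 Conclusion

Polynomial width makes a set recoverable from its embedding. For generic smooth encoders, no width makes that recovery free of spurious minima. Among stable smooth sum encoders for large sets and $D\ge2$, only the plane admits an exception.

**Limitations.** We prove that traps exist, but we do not estimate how often a given initialization reaches one. Their scale depends on the encoder, so we do not exclude encoders that are benign on sets with a prescribed minimum separation. We do not know whether stability or the condition $N\ge2^D/D$ can be dropped from Theorem 3.1(b). The theorem does not cover nonsmooth sum encoders, although finite ReLU networks already fail to be injective (Amir et al., 2023).

## A Other Related Work

The closest technique is due to Fan et al. (2023) and Katsevich & Bandeira (2023). They expand Gaussian likelihoods at low signal strength into a hierarchy of moment-matching problems, and Fan et al. use this to find spurious minima in orbit recovery. Lemma 4.1 is an expansion of the same kind for an arbitrary encoder. We add the second small parameter $\delta/\varepsilon$, which makes the barriers arbitrarily high in every norm, and the treatment of non-generic encoders.

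Panigrahy et al. (2018) exclude stable equilibria for Coulomb-type interactions by Earnshaw's principle. The exact Coulomb kernel is singular, so it is outside our setting. The prolongation argument in Appendix D.1 is classical for differential systems of finite type (Spencer, 1969). The encoder in Proposition 5.3(ii) is a form of the rational univariate representation (Rouillier, 1999).

## B Proof of the Normal Form

*Proof of Lemma 4.1.* Put $\zeta_l=a_l+\mathrm i b_l$. The permutations of the triple (4) fix $c$, and act on $\zeta_l$ by multiplication by cube roots of unity and by conjugation. The third-order Taylor polynomial of $F$ at $z=0$ is invariant under these operations.

Write this polynomial in the coordinates of $c$, $\zeta_l$ and $\bar\zeta_l$. In each monomial and for each $l$, the degrees in $\zeta_l$ and $\bar\zeta_l$ agree modulo $3$. So a nonconstant monomial without $c$ involves a single $l$, and has type $\zeta_l\bar\zeta_l$, $\zeta_l^3$ or $\bar\zeta_l^3$. By invariance under conjugation, these terms are linear in $\operatorname{Re}(\zeta_l\otimes\bar\zeta_l)$ and $\operatorname{Re}(\zeta_l^{\otimes3})$. Together with the term linear in $c$, they form $P$.

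Every other nonconstant monomial has degree at least two and contains a coordinate of $c$, so it is $O(\varepsilon|c|)$. The Taylor remainder has derivative $o(|z|^2)$, and the mean value inequality gives the last error term.

For a sum encoder, let $y_j=a\cos\frac{2\pi j}3+b\sin\frac{2\pi j}3$. The stated formulas follow from

$$\sum_jy_j=0,\qquad \sum_jy_j^{\otimes2}=\tfrac32\operatorname{Re}(\zeta\otimes\bar\zeta),\qquad \sum_jy_j^{\otimes3}=\tfrac34\operatorname{Re}(\zeta^{\otimes3}).\qquad∎$$

The following observation lets us ignore permutations.

**Lemma B.1.** Suppose two configurations both satisfy $c=o(\varepsilon)$, $a_l=o(\varepsilon)$ and $b_l=\varepsilon e+o(\varepsilon)$, where $e\ne0$. For small $\varepsilon$, the identity is the only optimal matching of each triple. In particular, the configurations are equivalent only if they are equal.

*Proof.* The sites are distinct, and the elements of triple $l$ lie within $o(\varepsilon)$ of $p_l$, $p_l+\frac{\sqrt3}2\varepsilon e$ and $p_l-\frac{\sqrt3}2\varepsilon e$, in this order. ∎

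## C Proofs for Nondegenerate Encoders

### C.1 Existence of Traps

All limits in this subsection are taken as $\delta/\varepsilon\to0$ and $\varepsilon^2/\delta\to0$, which forces $\varepsilon\to0$. They are uniform for $w=(\gamma,\alpha,\beta,\tau)$ in a fixed ball $|w|\le M$.

**Charts.** For $\sigma\in\{\pm1\}^k$, define the configuration $\Theta_\sigma(w)$ by

$$c=\delta\varepsilon^2\gamma,\qquad \zeta_l=\exp(\mathrm i\,\delta\tau_l/\varepsilon)\,\big[\sigma_l(\delta\nu+\varepsilon^2\alpha_l)+\mathrm i\,(\varepsilon e+\delta\varepsilon\beta_l)\big].$$

Expanding the exponential gives

$$a_l=\delta(\sigma_l\nu-\tau_le)+o(\delta),\qquad b_l=\varepsilon e+o(\delta). \tag{5}$$

The map $\Theta_\sigma$ is eventually injective on the ball. Indeed, since $\alpha_l\perp e$, the angle $s=\delta\tau_l/\varepsilon$ solves

$$\langle a_l\cos s+b_l\sin s,\,e\rangle=\sigma_l\delta\langle\nu,e\rangle .$$

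By (5), the left side is strictly increasing for $|s|\le M\delta/\varepsilon$. So $(a_l,b_l)$ determines $\tau_l$, and then $\alpha_l$ and $\beta_l$. By invariance of domain, $\Omega_\sigma=\Theta_\sigma(\{|w|<M\})$ is open, and its boundary is $\Theta_\sigma(\{|w|=M\})$.

**The limit.** The quadratic part of $P$ is unchanged when $\zeta_l$ is multiplied by a unit complex number. Hence

$$A_l(a_l,a_l)+A_l(b_l,b_l)=\delta^2A_l(\nu,\nu)+\varepsilon^2A_l(e,e)+2\delta\varepsilon^2\big[A_l(\nu,\alpha_l)+A_l(e,\beta_l)\big]+o(\delta\varepsilon^2).$$

By (5), the cubic part equals $-3\delta\varepsilon^2B_l(\sigma_l\nu-\tau_le,e,e)+o(\delta\varepsilon^2)$.

Let $Y=\Theta_{\mathbf 1}(0)$, where $\mathbf 1=(1,\dots,1)$. Every configuration $\Theta_\sigma(w)$ is within $O(\delta)$ of $Y$, so both error terms of Lemma 4.1 are $o(\delta\varepsilon^2)$. Therefore

$$\frac{F(\Theta_\sigma(w))-F(Y)}{\delta\varepsilon^2}\longrightarrow\Lambda w+v_\sigma,\qquad v_\sigma=6\sum_{l:\sigma_l=-1}B_l(\nu,e,e). \tag{6}$$

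**Conclusion.** Let $\lambda=\min_{|w|=1}\|\Lambda w\|>0$, and choose $M$ with $\lambda M>(R+1)\max_\sigma\|v_\sigma\|$. On $|w|=M$, the limit in (6) has norm at least $\lambda M-\|v_\sigma\|>R\|v_\sigma\|$. At $w=0$ its norm is $\|v_\sigma\|$. So the inequality of Definition 2.2 eventually holds for every $\Omega_\sigma$.

On $\overline{\Omega_\sigma}$, the vector $a_l/\delta$ is within $o(1)$ of the line $\sigma_l\nu+\mathbb Re$. The two lines $\pm\nu+\mathbb Re$ are a positive distance apart. By Lemma B.1, the sets $\overline{\Omega_\sigma}$ are therefore at mutual distance at least a constant times $\delta$, even up to permutations. Since $Y\in\Omega_{\mathbf 1}$, the other $2^k-1$ sets are $R$-traps for $Y$, and hence for all nearby targets.

We only needed $\delta/\varepsilon$ and $\varepsilon^2/\delta$ to be at most some threshold $\theta$. Taking $\delta=\theta\varepsilon$ and any $\varepsilon\le\theta^2$ proves Remark 3.3. ∎

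### C.2 Verification of Nondegeneracy

For a sum encoder, $\Lambda w=\mathcal D_w\phi$. Here $\mathcal D_w=\sum_l\mathcal D_l$, where

$$\mathcal D_lg=\Big(m_l\partial_{\gamma_l}+\tfrac32(\partial_\nu\partial_{\alpha_l}+\partial_e\partial_{\beta_l})+\tfrac38\tau_l\partial_e^3\Big)g(p_l),$$

and only the first term is present for $l>k$.

The distribution $\mathcal D_w$ is nonzero for $w\neq0$. To see this, view vectors as linear polynomials. If $\nu\alpha_l+e\beta_l=0$, then $e$ divides $\alpha_l$. Since $\alpha_l\perp e$, this gives $\alpha_l=\beta_l=0$.

**Kernels.** The feature map is $\phi(x)=\exp(\mathrm i\,\omega\cdot x)\in L^2(\mu)$, where $\mu$ is the spectral measure. It is $C^3$ by the moment assumption. For $w\ne0$, $\mathcal D_w\phi$ is a nonzero analytic function of $\omega$. It is therefore nonzero in $L^2(\mu)$.

**Networks.** Let $\psi$ be the activation. Suppose $\mathcal D_w$ annihilates $\psi(v\cdot x+b)$ for all $v$ and $b$. Differentiating in $v$ at $0$ gives $\psi^{(|m|)}(b)\,\mathcal D_wx^m=0$ for every multi-index $m$. No derivative of $\psi$ vanishes identically, so $\mathcal D_w$ annihilates all polynomials, and $w=0$. Hence some $ND$ neurons form a nondegenerate encoder.

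Any further layer can approximate the identity on these $ND$ coordinates in $C^3$ on compact sets. It suffices to use $(\psi(b+sy)-\psi(b))/(s\psi'(b))$ with $\psi'(b)\ne0$ and $s\to0$. Nondegeneracy is an open condition, so each of the stated DeepSets architectures has a nondegenerate member. So does each relational network, since $\phi$ may ignore its second argument.

Some $ND\times ND$ minor of $\Lambda$ is then a nonzero analytic function of the weights, and it vanishes only on a null set. The same argument applies to any analytic architecture with one nondegenerate member.

**LP and LE.** Let $t$ and $u$ be two linearly independent anchor functionals of Wang et al. (2024). Let $\chi$ be the identity for LP and the exponential for LE. The span of the coordinates of $\phi$ contains

$$\chi(t)^m\quad(1\le m\le N),\qquad \chi(t)^m\chi(x_i)\quad(0\le m<N,\ i\le D),$$

and the same functions with $u$ in place of $t$. For LE these are coordinates of $\phi$. For LP they arise by interpolating $(x_i-st)^{m+1}$ in the coefficient $s$, which takes at least $N+1$ values in that construction.

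Choose sites with distinct values of $t$ and distinct values of $u$. Choose $e,\nu$ with $t(e)=u(\nu)=1$ and $t(\nu)=u(e)=0$. Suppose $\mathcal D_w\phi=0$.

First apply $\mathcal D_w$ to polynomials $g$ in $\chi(t)$ of degree at most $N$. The result involves three derivatives of $g$ at each triple site and one at each other site. By Hermite interpolation, these $N$ numbers can be prescribed freely. So each $\mathcal D_l$ annihilates all functions of $t$, and in particular $\tau_l=0$.

Next let $S_l$ be the symmetric tensor of the second-order part of $\mathcal D_l$, and let $h=\chi(x_i)$. For $g$ of degree less than $N$, the Leibniz rule gives

$$0=\mathcal D_w(gh)=\sum_l\big[g(p_l)\,\mathcal D_lh+2\,\partial_tg(p_l)\,S_l(dt,dh)\big].$$

By Hermite interpolation again, $\mathcal D_lh=0$ and $S_l(dt,\cdot)=0$. The same two steps for $u$ give $S_l(du,\cdot)=0$.

By its form, $S_l$ also vanishes on pairs of covectors that annihilate $e$ and $\nu$. Hence $S_l=0$. Finally, $\mathcal D_l\chi(x_i)=0$ for all $i$ gives $\gamma_l=0$. Thus $w=0$, which completes the proof of Theorem 3.1(a). ∎

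## D Proofs for Stable Encoders

### D.1 The Squared Feature

*Proof of Lemma 4.3.* For a symmetric matrix $S$ and a vector $\gamma$, put

$$J_x(S,\gamma)=\sum_{i,j}S_{ij}\partial_i\partial_j\phi(x)+\partial_\gamma\phi(x).$$

Choose $p$ where the rank of $J_x$ is maximal. The rank is constant near $p$, so every element of $\ker J_p$ extends to a smooth local section of $\ker J_x$. Let $I$ be the space of quadratic forms $S(\xi)=\sum S_{ij}\xi_i\xi_j$ such that $(S,\gamma)\in\ker J_p$ for some $\gamma$.

Suppose the forms in $I$ have a common zero $\xi\in\mathbb C^D\setminus\{0\}$. Then the map $(S,\gamma)\mapsto S(\xi)$ vanishes on $\ker J_p$. So it equals $\ell\circ J_p$ for a real-linear map $\ell$, which extends continuously to $H$ by the Hahn–Banach theorem. This is the assertion of the lemma.

Suppose instead that there is no common zero. We will contradict injectivity.

*Step 1: a finite basis.* Choose $q_1,\dots,q_D\in I$ successively, so that none vanishes identically on a component of the complex projective zero set of the previous ones. This is possible because each component excludes only a proper subspace of $I$. Each choice lowers the dimension, so the $q_i$ have no common projective zero.

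Such forms are a regular sequence (Eisenbud, 1995), so $\mathbb R[\xi]/(q_1,\dots,q_D)$ has Hilbert series $(1+s)^D$. It has a basis $\mathcal B$ of $2^D$ monomials of degree at most $D$, including $1$ and all the variables.

*Step 2: prolongation.* Extend the $q_i$ to smooth sections. Near $p$ this gives the equations

$$q_i(x,\partial)\phi+\partial_{\gamma_i(x)}\phi=0,\qquad i=1,\dots,D. \tag{7}$$

Let $2\le m\le D+1$. At $x=p$, every form of degree $m$ is a combination of monomials of degree $m$ in $\mathcal B$, plus $\sum_ih_iq_i(x,\cdot)$ for forms $h_i$ of degree $m-2$. This says that a certain linear map, depending smoothly on $x$, is onto at $p$. So it is onto near $p$, and the coefficients can be chosen smooth in $x$.

Apply the operators $h_i(x,\partial)$ to (7) and sum. This expresses every derivative of $\phi$ of order $m$ through those indexed by $\mathcal B$ and those of orders $1,\dots,m-1$. By induction, every derivative of order $1,\dots,D+1$ is a combination, with smooth coefficients, of the $\partial^\mu\phi$ with $\mu\in\mathcal B\setminus\{1\}$.

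*Step 3: dimension count.* Let $W$ be the span of the vectors $\partial^\mu\phi(p)$ for $\mu\in\mathcal B\setminus\{1\}$, so $\dim W\le 2^D-1$. Let $\ell'$ be a continuous functional vanishing on $W$. By Step 2, along each ray from $p$ the vector $(\partial^\mu\ell'\phi)_{\mu\ne1}$ solves a homogeneous linear ODE with zero initial value. So $\ell'\phi$ is constant on a ball $U$ around $p$ that does not depend on $\ell'$. Hence $\phi(U)\subset\phi(p)+W$.

Restrict $\Phi$ to a product of $N$ disjoint open balls in $U$. This is a continuous injection of an open subset of $\mathbb R^{ND}$ into an affine space of dimension less than $ND$. It contradicts invariance of domain. ∎

### D.2 Existence of Traps

*Proof of Theorem 3.1(b).* Take $p,\ell,\xi$ from Lemma 4.3, and apply Lemma 4.1 to three-element sets at the single site $p$. Since $D\ge3$, there is a unit vector $e$ with $\xi(e)=0$. Choose $\nu$ with $\xi(\nu)\ne0$. After multiplying $\xi$ and $\ell$ by complex constants,

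$$\ell T=0,\qquad \ell A(u,v)=\xi(u)\xi(v),\qquad \xi(\nu)=1. \tag{8}$$

**The limit.** For $w=(\gamma,\alpha,\beta)\in\mathbb R^{3D}$, define $\Theta(w)$ by

$$c=\varepsilon^4\gamma,\qquad a=\varepsilon^2\alpha,\qquad b=\varepsilon e+\varepsilon^3\beta .$$

This is an affine bijection onto $\mathbb R^{3\times D}$. By Lemma 4.1, uniformly on bounded sets as $\varepsilon\to0$,

$$\frac{\Phi(\Theta(w))-\Phi(\Theta(0))}{\varepsilon^4}\longrightarrow\Psi(w):=T\gamma+2A(e,\beta)+A(\alpha,\alpha)-3B(\alpha,e,e). \tag{9}$$

**Consequences of stability.** The sets $\Theta(w)$ and $\Theta(w')$ have separation $(\frac{\sqrt3}2+o(1))\varepsilon$. By Lemma B.1, their distance is $\varepsilon^2|\alpha-\alpha'|+O(\varepsilon^3)$. So (3) with $n=3$ gives, for some $c_1>0$,

$$\|\Psi(w)-\Psi(w')\|\ge c_1|\alpha-\alpha'| . \tag{10}$$

Next apply (3) to the pair $(p+\varepsilon e,\,p-\varepsilon e)$ and its displacement by $s(\beta+\varepsilon\gamma,\,-\beta+\varepsilon\gamma)$. Divide by $2s\varepsilon$, then let $s\to0$ and $\varepsilon\to0$. This gives

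$$\|\nabla^2\phi(p)[e,\beta]+\nabla\phi(p)\gamma\|\ge c|\beta| .$$

By (3) with $n=1$, $\nabla\phi(p)$ is injective. Hence $(\gamma,\beta)\mapsto T\gamma+2A(e,\beta)$ is injective. Together with (10), this shows that preimages of bounded sets under $\Psi$ are bounded.

**The trap.** For large $K$, let $w_\pm=(0,\pm K\nu,0)$. Then $\|\Psi(w_-)-\Psi(w_+)\|=\kappa K$, where $\kappa=6\|B(\nu,e,e)\|$ is positive by (10). Consider the bounded open set

$$S=\{w:\ \|\Psi(w)-\Psi(w_+)\|<2R\kappa K\}.$$

On $\overline S$, (10) gives $|\alpha|\le CK$, with $C$ independent of $K$. By (8), $\ell\Psi(w)=\xi(\alpha)^2-3\ell B(\alpha,e,e)$. So on $\overline S$,

$$|\xi(\alpha)^2-K^2|\le C'K,$$

with $C'$ independent of $K$. Fix $K>C'$. Then $\xi(\alpha)^2$ has positive real part on $\overline S$, so $\operatorname{Re}\xi(\alpha)\neq0$ there.

Let $S_-=S\cap\{\operatorname{Re}\xi(\alpha)<0\}$. This bounded open set contains $w_-$, and its closure excludes $w_+$. On its boundary, $\|\Psi(w)-\Psi(w_+)\|=2R\kappa K$, while the value at $w_-$ is $\kappa K$. By (9) and Lemma B.1, for small $\varepsilon$ the set $\Theta(S_-)$ is an $R$-trap for $Y=\Theta(w_+)$, and hence for all nearby targets. ∎

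## E Proofs for the Extensions

*Proof of Corollary 5.1.* The spectral measure of $\kappa$ has a Schwartz density. So Theorem 3.1(a), with three points and bandwidth $1$, gives an open set $\mathcal U$ of triples with a common trap $\Omega$. We may assume that all points of configurations in $\mathcal U\cup\overline\Omega$ lie in one bounded ball around the origin.

Place $\Theta(N)$ disjoint cubes of side $Mh$ in $[0,1]^D$, where $M$ is a large constant. Call a cube *good* if it contains exactly three points of $Y$, and these form a triple in $\mathcal U$ after centering at the cube's center and scaling by $1/h$. Each cube is good with probability bounded below. Moving one point changes the number of good cubes by at most two. By McDiarmid's inequality, there are at least $c'N$ good cubes with probability tending to one.

Choose any nonempty collection of good cubes. In each, replace the triple by a minimizer of its own loss in the rescaled trap, and leave all other points in place. For large $M$, the kernel vanishes between the points of a good cube and all other points. So near this configuration, $\mathcal E_Y^2$ is a sum of terms in disjoint groups of variables, and each term is locally minimal. This gives $2^{c'N}-1$ inequivalent spurious local minimizers. ∎

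*Proof of Corollary 5.2.* Let $G$ be the standard Gaussian measure, and put $\phi(x)(y)=\exp(x\cdot y-|x|^2/2)$. Then $P_X$ has density $\Phi(X)/3$ with respect to $G$. The map $\phi$ is smooth into $L^4(G)$. It is nondegenerate, because $\mathcal D_w\phi$ is a nonzero analytic function of $y$ for $w\ne0$.

For bounded $X$ and $Y$, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$, followed by Cauchy–Schwarz, give

$$c\,\|\Phi(X)-\Phi(Y)\|_{L^1}^2\le\mathrm{KL}(P_Y\|P_X)\le C\,\|\Phi(X)-\Phi(Y)\|_{L^4}^2 .$$

The limit (6) holds in both norms. Choose $M$ so that $c\|\Lambda w+v_\sigma\|_{L^1}^2>C\|v_\sigma\|_{L^4}^2$ on $|w|=M$, for $\sigma=-1$. The divergence is then larger on all of $\partial\Omega_\sigma$ than at $\Theta_\sigma(0)$. So it has a local minimizer in $\Omega_\sigma$. ∎

*Proof of Proposition 5.3.* (i) After composing with a diffeomorphism, we may assume that the features lie in the open ball of radius $\frac14$. Let $\phi(x)=\frac12(x,xx^\top)$, with the Euclidean norm. Write $X=\{m\pm v\}$ and $Y=\{m_*\pm v_*\}$. Then

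$$\mathcal E_Y^2=|m-m_*|^2+\|Q\|^2,\qquad Q=vv^\top-v_*v_*^\top+E,\qquad E=mm^\top-m_*m_*^\top .$$

At a local minimizer, stationarity in $m$ gives $m-m_*=-2Qm$. Hence $\|E\|\le\frac12|m-m_*|\le\frac14\|Q\|$.

For any symmetric matrix $Z$, every local minimizer of $v\mapsto\|vv^\top-Z\|^2$ is global. Indeed, a critical point satisfies $Zv=|v|^2v$, and the second-order condition forces $|v|^2\ge\lambda_{\max}(Z)$. Comparing $v$ with $v_*$ therefore gives $\|Q\|\le\|E\|$. So $Q=E=0$ and $m=m_*$, which means $X\sim Y$.

(ii) The first $N$ coordinates of $\Phi$ determine the values $z^{(i)}$. When these are distinct, the remaining coordinates determine the $y^{(i)}$ through a Vandermonde system. So $\Phi$ restricts to a covering map from the configurations with distinct $z$-coordinates onto the complement of a complex hypersurface $\Delta\subset\mathbb C^{ND/2}$. Its fibers are permutation orbits.

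Suppose $\Omega$ is a $1$-trap for $Y$, and let $m=\min_{\partial\Omega}\mathcal E_Y$. By density, some $X\in\Omega$ has distinct $z$-coordinates and $\mathcal E_Y(X)<m$. The open ball of radius $m$ around $\Phi(Y)$ stays path-connected after $\Delta$ is removed. Lift a path in it from $\Phi(X)$ to $\Phi(Y)$, starting at $X$. The lift ends at a permutation of $Y$, so it crosses $\partial\Omega$. But it has $\mathcal E_Y<m$ throughout, a contradiction. ∎
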